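# The Growth Rate of Davis–Putnam Elimination on Random k-SAT for Large k

Claude

*Autonomous unpublished manuscript*

***Abstract.***
The growth rate of the number of clauses in Davis–Putnam variable elimination is determined for random k-CNF formulae with n variables and aᵏn clauses, where a > 1 is fixed, k is large and k/n is small. If redundant clauses are removed, the peak number of clauses is (B(a) ± ε)ⁿ with high probability, where B(a) = a|a − 2|^(2/a−1). This holds simultaneously for all elimination orders. The base passes through 2 at a = 2, the satisfiability threshold on this scale, but its maximum is B(3) = 3. So for large k the trivial bound 3ⁿ has the right base even under the best order, and the procedure can be exponentially worse than exhaustive search. For a < 2 the lower bound survives every equivalent rewriting of the intermediate formulae in CNF, and B(a) is also the growth rate of the number of prime implicates.

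### *Introduction.*

The procedure of Davis and Putnam [2] decides satisfiability by eliminating one variable after another. Each elimination multiplies clauses, but many of the products are tautologies, because their factors are orthogonal. Schuh [1], who calls the procedure SPLIT, modelled this competition by recursion relations for averaged quantities. The model has two regimes. In one, the filling of the clauses saturates below 1. In the other, the number of clauses runs away beyond 2ⁿ. For k = 3 the border was found near m ∝ n^1.95, where m is the number of input clauses. The paper asks whether real formulae show such a transition, how it is related to satisfiability, and what the removal of redundant clauses does to it.

Exponential lower bounds for the procedure go back to Galil [3]. For unsatisfiable random formulae they follow from the work of Chvátal and Szemerédi [4]. The strongest worst-case bounds I know of have the form 2^((1−ε)n) and come from the theorem of Beck and Impagliazzo on regular resolution [5]. Bounds on proof length cannot give a larger base, since every unsatisfiable formula has a regular refutation with fewer than 2ⁿ⁺¹ lines. They also say nothing about satisfiable inputs. On the other side there is the trivial bound 3ⁿ, which Rish and Dechter refined in terms of induced width [6]. Experiments on random formulae are reported in [6] for elimination, in [7] for the dependence of the hard region on the solver, and in [8] for prime implicates.

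I will determine the exponent for large k. Let F consist of m independent, uniformly random clauses, each on k distinct variables out of n. A *plain run* of the procedure discards tautologies and duplicates. A *reduced run* also discards, after each step, every clause that properly contains another one. Let M be the largest number of clauses held at the end of a step. The running time lies between M and M² up to polynomial factors. Put

(1)  B(a) = a·|a − 2|^(2/a − 1),  B(2) = 2.

"With high probability" (w.h.p.) refers to n → ∞.

**Theorem 1.** *Fix a > 1 and ε > 0. There is a K such that, if K ≤ k ≤ n/K and m = ⌈aᵏn⌉, then w.h.p. the following hold for all elimination orders simultaneously.*

*(a) The reduced run has (B(a) − ε)ⁿ ≤ M ≤ (B(a) + ε)ⁿ.*

*(b) The plain run satisfies the same bounds with B(min(a, 3)) in place of B(a).*

Here k may be constant or may grow with n. The order may be chosen with full knowledge of F, so every selection heuristic is covered.

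| a | →1 | 1.5 | 1.9 | 2 | 2.5 | 3 | 4 | 8 | 16 | →∞ |
|---|---|---|---|---|---|---|---|---|---|---|
| B(a) | 1 | 1.19 | 1.68 | 2 | 2.87 | 3 | 2.83 | 2.09 | 1.59 | 1 |

The satisfiability threshold lies at m/n = 2ᵏ ln 2 − O(k) [9], that is, at a = 2 on this scale. The peak of B lies far beyond it.

**Corollary.** *For every ε > 0 there are a k and, for all large n, k-CNF formulae with O(n) clauses on which every plain or reduced run holds at least (3 − ε)ⁿ clauses at some step.*

On the satisfiable side no simplification within CNF can lower the exponent. Write ∃S F for the function obtained from F by existentially quantifying the variables in S.

**Theorem 2.** *Fix 1 < a < 2 and ε > 0. There are σ > 0 and K such that, for k and m as in Theorem 1, w.h.p.:*

*(a) for every set S of ⌊σn⌋ variables, every CNF on the remaining variables that is equivalent to ∃S F has at least (B(a) − ε)ⁿ clauses;*

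*(b) F has between (B(a) − ε)ⁿ and (B(a) + ε)ⁿ prime implicates.*

The same tools show that for k = 3 the number of distinct clauses does not follow the transition predicted in [1].

**Theorem 3.** *Let k = 3.*

*(a) For every ε > 0 there is a c such that, if m ≥ cn, then w.h.p. every plain run, continued through all variables, has M ≥ (3 − ε)ⁿ.*

*(b) Fix 1 < κ < 3 and let m = ⌈n^κ⌉. For an order fixed in advance, w.h.p. the reduced run has ln M = n^((3−κ)/2 + o(1)).*

### *Algorithm.*

A clause is a set of literals without a complementary pair. Its *width* is its size, and its *filling* is its width divided by n. One step of the procedure is as follows.

Step 1: Choose a variable v that has not been eliminated.

Step 2: Replace the clauses containing v or ¬v by all their non-tautological resolvents on v.

Step 3 (reduced runs only): Delete every clause that properly contains another one.

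The unit clause rule and the pure literal rule are special choices of v in a reduced run. The current set of clauses is called the *state*.

For a set S of variables, S^± denotes the set of their 2|S| literals. For a set L of literals, F[L] denotes the clauses of F contained in L. Relative to S, a clause C has the *inside part* C ∩ S^± and the *outside part* C ∖ S^±. For a clause D without variables in S, let F(S, D) be the set of inside parts of the clauses in F[D ∪ S^±]. Call D *critical* for S if F(S, D) is unsatisfiable and F(S, D′) is satisfiable for every proper subclause D′.

The first lemma collects standard facts about elimination and autarkies; see [10, 11].

**Lemma 1.** *Let G be the state of any run after exactly the variables in S have been eliminated.*

*(a) Each D ∈ G is the union of the outside parts of a set H ⊆ F[D ∪ S^±] whose inside parts are unsatisfiable. Moreover, suppose that R ⊆ S and that some assignment to R satisfies every clause of F[D ∪ S^±] with a variable in R. Then no clause of H has a variable in R.*

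*(b) If F(S, D) is unsatisfiable, then G contains a subclause of D. In particular, G contains every clause that is critical for S.*

*Proof.* (a) Let H be the set of leaves of a derivation of D in the run. All pivots are in S, which gives the first statement.

For the second, mark a line of the derivation if it is, or descends from, a leaf with a variable in R. By induction every marked line is satisfied by the assignment. Indeed, if the pivot is not in R, the true literal of a marked parent is inherited. If the pivot is in R, both parents are marked, and the parent whose pivot literal is false passes on a true literal. Since D has no variable in R, it is unmarked.

(b) Use induction on S. The case S = ∅ is clear. If F(S ∪ {v}, D) is unsatisfiable, so are its two restrictions F(S, D ∨ v) and F(S, D ∨ ¬v). The previous state therefore contains subclauses of D ∨ v and of D ∨ ¬v. Either one of them or their resolvent is a subclause of D. Step 3 preserves the existence of such a subclause. If D is critical, the subclause equals D by (a). ∎

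Critical clauses will be built from paths. Relative to S, a *link* is a clause with inside part ¬v ∨ w, and we regard it as an arc v → w. A *start* at v has inside part v. An *end* at w has inside part ¬w. A *chain* consists of a start at v, the links of a directed path from v to w, and an end at w. If the union of its outside parts is a clause, then a plain run that eliminates S in any order contracts the chain to this clause. We also need the following observation.

(∗) *Take a chain together with further links, and suppose that all the arcs form a forest when directions are ignored. Then the inside parts are unsatisfiable, but they become satisfiable if any one clause of the chain is removed.*

To satisfy them, make true exactly the variables still reachable from v, or none if the start was removed.

Long paths are found by the depth-first search argument of Ben-Eliezer, Krivelevich and Sudakov [12].

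**Lemma 2.** *Let p disjoint directed paths be given. Arcs from the last vertex of one path to the first vertex of another may be added one at a time when they are available. Suppose that an unavailable arc never becomes available. Suppose also that, while fewer than p arcs have been added, there is always an available arc from any q of the paths to any q others. Then one can add fewer than p arcs and obtain a forest with a directed path that contains all but at most 2q of the given paths.*

*Proof.* Keep a stack of paths, and call a path new until it is first stacked. If the stack is empty, stack a new path. Otherwise, if an arc is available from the top path to a new path, add it and stack that path. If no such arc is available, discard the top path.

Each move lowers the number of new paths minus the number of discarded paths by one. Stop when the two numbers are equal. No arc is available from a discarded path to a new one, so both numbers are below q. The stack is the required path. Each added arc attached a new path, so no cycle was formed. ∎

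### *Equations.*

Suppose that a clause of filling x grows by absorbing input clauses that are not orthogonal to it. The logarithm of the number of choices per new literal will turn out to be

(2)  g(x) = ln [ a(1 − x) / (1 − ax/2) ],  0 ≤ x < min(1, 2/a).

The function g is monotone, with g(0) = ln a. Its integral from 0 to x is

(3)  Φ(x) = x ln a − (1 − x) ln(1 − x) + (2/a)(1 − ax/2) ln(1 − ax/2).

On its domain, g is positive precisely below

(4)  x̄ = min(2 − 2/a, 2/a).

Substitution gives

(5)  max Φ = Φ(x̄) = ln B(a).

For a < 2 the growth ends because orthogonality exhausts the choices. For a > 2 it ends at the filling beyond which every clause contains an input clause. To turn this into a proof we need properties of F that hold for all sets of literals at once.

**Lemma 3.** *Fix a > 1 and 0 < η < 1. Put A = 16/η and Λ = (1 − η)2n/a. For every sufficiently small δ > 0, with δ′ = ηδ/4, there are γ > 0 and K such that for K ≤ k ≤ n/K and m = ⌈aᵏn⌉ the following hold w.h.p.*

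*(P1) For every set L of at most Λ literals, at most An/k clauses have at most 3δk literals outside L.*

*(P2) No two clauses share δk or more variables.*

*(P3) For every set X of at most γn variables, some assignment to X satisfies all clauses with at least δ′k variables in X.*

*(P4) Let L be a set of literals and R a set of variables with |L| + |R| ≤ Λ. Some assignment to R satisfies all clauses that have at least δk variables in R and at most one literal outside L ∪ R^±.*

*(P5) Every clause of width at least (1 + η)2n/a contains a clause of F.*

*(P6) Let E be a clause, and let X, Y, R be sets of variables, disjoint from each other and from the variables of E. Count the clauses of F that consist of a literal ¬v with v ∈ X, a literal w ∈ Y, exactly j literals of E, and otherwise literals on R. If the expected number is at least 24n, the actual number is at least half of it. The same holds with ¬v or w omitted.*

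*Proof.* Throughout, K is taken large enough. For a function f ≥ 0 on the literals and a random clause C, Maclaurin's inequality gives

(6)  𝔼 ∏_{ℓ∈C} f(ℓ) ≤ ( Σ_ℓ f(ℓ) / 2n )ᵏ.

Put s = η/(4a).

(P1) Take f = 1 on L and f = s elsewhere. The expected number of clauses in question is at most

m·s^(−3δk)·((1 − 3η/4)/a)ᵏ ≤ 2n·e^(−ηk/4),

provided 3δ ln(1/s) ≤ η/2. A binomial variable with mean μ reaches r ≥ μ with probability at most (eμ/r)^r. For r = An/k this is at most e^(−ηAn/8) = e^(−2n). There are at most 4ⁿ sets L.

(P2) The failure probability is at most m²2ᵏ(k/n)^(δk). We have (2a²)ᵏ(k/n)^(δk/2) ≤ 1. Also n²(k/n)^(δk/2) → 0, because k ln(n/k) ≥ K ln(n/K).

(P3) By Hall's theorem, each of these clauses can be given a private variable in X, unless some set of u ≤ γn variables meets at least u clauses in at least δ′k variables each. The probability of this is at most

Σ_{1≤u≤γn} [ 2e²(2a)ᵏ(u/n)^(δ′k−2) ]^u.

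For γ = (4a)^(−2/δ′) the bracket is at most u/n, so the sum tends to 0.

(P4) Put β = (1 + η/2)/2. Give each clause C in question the weight ω(C) = β^r, where r is its number of variables in R. Let Ω be the total weight. Apply (6) with f = β on R^±, f = 1 on the rest of L, and f = s elsewhere. This gives 𝔼Ω ≤ 2n·s⁻¹e^(−ηk/4).

Each weight is at most b = β^(δk), so 𝔼 exp(Ω/b) ≤ exp(2𝔼Ω/b). Hence Ω ≤ 2𝔼Ω + 3bn except with probability e^(−3n). There are at most 8ⁿ pairs (L, R), so w.h.p. Ω ≤ γn/k² for all of them.

Let X consist of the variables of R whose clauses have total weight above 1/k. Then |X| ≤ k²Ω ≤ γn. Use (P3) to satisfy the clauses with at least δ′k variables in X, and assign R ∖ X uniformly at random. Any other clause C in question has no true literal on R ∖ X with probability at most

2^(δ′k − r) ≤ 2^(δ′k)(1 + η/2)^(−δk) ω(C) ≤ 2^(−δ′k) ω(C) ≤ ω(C)/4.

The clauses C′ that share a variable of R ∖ X with C have total weight at most 1, and each has weight at most 1/2. Thus ∏(1 − ω(C′)) ≥ 1/4. The asymmetric Lovász local lemma [15] now gives the assignment.

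(P5) A fixed clause of width W ≥ (1 + η)2n/a contains a random clause with probability at least ((W − k)/2n)ᵏ ≥ ((1 + η/2)/a)ᵏ. The failure probability is at most 3ⁿ exp(−n(1 + η/2)ᵏ).

(P6) By Chernoff's bound each choice fails with probability at most e^(−3n). There are at most 3(k + 1)6ⁿ choices. ∎

### *Iteration.*

This section proves the upper bounds that use orthogonality alone. The main point is that a derivation of a clause that is not too wide can involve only few of the eliminated variables, however many steps have been made. In the proofs, errors e^(O(ε)n) are absorbed at the end by decreasing ε.

Choose η small. If a < 2, require (1 − 2η)2/a ≥ 1. Then choose δ so that ν = (A + 1)δ is sufficiently small, in particular ν ≤ 2η/a. Assume the conclusions of Lemma 3.

**Lemma 4.** *W.h.p. there are at most B(a)ⁿe^(O(ε)n) clauses D that occur, in some run, after the elimination of a set S with*

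(7)  |S| + |D| ≤ (1 − 2η)2n/a.

*Proof.* We first form a closure, in the manner of [14]. Start with U = ∅. As long as some clause of F[D ∪ S^±] has at least one but fewer than δk variables in S ∖ U, add these variables to U.

Each step puts a further clause into F[L], where L = D ∪ U^±. During the first ⌊An/k⌋ + 1 steps we have |U| ≤ νn, and hence

|L| ≤ |D| + |S| + |U| ≤ Λ.

By (P1) the process therefore stops after at most An/k steps.

Let R = S ∖ U. Every clause of F[D ∪ S^±] with a variable in R has at least δk of them, and |L| + |R| = |D| + |S| + |U| ≤ Λ. By (P4) and Lemma 1(a), all leaves of the derivation of D lie in F[L]. By (P1) there are at most An/k clauses in F[L].

It thus suffices to count the pairs (D, U) with |U| ≤ νn and |D| + 2|U| ≤ Λ for which at most An/k clauses of F[D ∪ U^±] cover D. This condition mentions neither S nor the run.

Fix such D and U, and put W = |D| and z = a/2n. Let N_r be the number of words of length r over D ∪ U^± in which every literal of D appears. Generate each clause as an ordered k-tuple. A given tuple has probability at most (2n(1 − 1/K))^(−k). The probability that a cover exists is therefore at most

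Σ_{t≤An/k} ((2n)^t / t!) · (1 − 1/K)^(−An) · N_{kt} z^(kt) ≤ e^(εn) Σ_r N_r z^r.

Here we used Σ_{t≤An/k} (2n)^t/t! ≤ k^(An/k)e^(2n/k), and K is large. Cutting a word at the first appearances of the literals of D gives

(8)  Σ_r N_r z^r = W! z^W ∏_{i=0}^{W} 1 / (1 − (2|U| + i)z).

Every denominator is at least η. There are at most 2^W n(n − 1)⋯(n − W + 1)/W! clauses of width W. For fixed U and W, the expected number of covered clauses is thus at most

(e^(εn)/η) ∏_{i<W} a(1 − i/n)/(1 − (2|U| + i)z) ≤ (e^(εn)/η)(1 + aν/η)ⁿ exp( Σ_{i<W} g(i/n) ).

Since g is monotone, the last sum is at most n ln B(a) + ln a by (5). For small ν, both (1 + aν/η)ⁿ and the number of sets U are at most e^(εn). Sum over U and W and apply Markov's inequality. ∎

For a < 2, condition (7) always holds. This proves the upper bounds of Theorem 1 in that range.

Let 2 ≤ a ≤ 3 and fix S. A clause violating (7) omits f ≤ (1 − 2/a + 2η)n of the remaining variables. For each f there are at most binom(n, f)·2^(n−f) such clauses. With H the entropy function in natural logarithms, H(y) + (1 − y) ln 2 increases on [0, 1/3] and equals ln B(a) at y = 1 − 2/a. For small η these clauses therefore number at most B(a)ⁿe^(εn). Together with Lemma 4 this proves the upper bounds for 2 ≤ a ≤ 3.

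For plain runs with a > 3 the upper bound 3ⁿ is trivial.

### *Influence of redundant clauses.*

Consider first a reduced run with a > 3. Suppose that a clause D of the state has width at least (1 + η)2n/a. By (P5) it properly contains a clause of F. By Lemma 1(b) the state contains a subclause of the latter, so D would have been deleted.

All widths are therefore below (1 + η)2n/a. The function H(x) + x ln 2 increases on [0, 2/3] and equals ln B(a) at x = 2/a. This completes the upper bounds of Theorem 1.

For the lower bounds we construct clauses that cannot become redundant.

**Proposition 5.** *Fix a > 1 and ε > 0. There are σ > 0 and K such that, for k and m as in Theorem 1, w.h.p. every set S of ⌊σn⌋ variables has at least B(a)ⁿe^(−5εn) critical clauses.*

*Proof.* **Constants.** They are chosen in the following order.

- Take 0 < x₁ < x₂ < x̄ with Φ(x₁) ≥ ln B(a) − ε.
- Take η with ax₂/2 ≤ 1 − 2η. If a < 2, require also (1 − 2η)2/a ≥ 1.
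- Take 0 < ζ ≤ ε with g ≥ 3ζ on [0, x₂].
- Take 0 < ξ ≤ 1/10 with x₁ + 3ξ ≤ x₂, so small that there are at most e^(εn) sets of at most 11ξn/η literals.
- Take δ small, then σ ≤ min(γ, η/a) small, and finally K large.

Put p = ⌈ξn/k⌉ and q = ⌈ξ²n/k⌉, so that q ≤ 2ξ²n/k ≤ p/5. Assume (P1)–(P6) and fix S. The rest of the argument is deterministic.

**Protected clauses.** Call a clause of F *protected* if it has at most 3δk literals outside S^±. By (P1) there are at most An/k of them, and by (P3) an assignment to S satisfies them all. Keeping one true literal per clause gives a partial assignment τ to at most An/k variables that still satisfies them. Let T be the set of the other variables of S. All vertices below are taken from T.

**Admissible clauses.** We choose links, a start and an end from F, one after another. Let E be the union of the outside parts chosen so far, and put L = E ∪ S^±. We will always have |E| ≤ x₂n, and hence |L| ≤ Λ.

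Call a literal outside L *frozen* if it belongs to a clause of F with at most 3δk literals outside L. This device is borrowed from Beck's algorithm for the local lemma [13]. By (P1) at most 3Aδn literals are frozen. A clause is *admissible* if it contains no frozen literal and no complement of a literal of E.

Only admissible clauses are chosen. Consequently E remains a clause, frozen literals remain frozen, and an inadmissible clause remains inadmissible. The following invariant holds:

(9)  *Every clause of F that is neither protected nor chosen has more than 2δk literals outside L.*

It holds at the beginning. In one step, a clause with at most 3δk literals outside L loses none of them, because they are frozen. Any other unchosen clause loses fewer than δk, by (P2).

**The number of choices.** Let |E| = xn with x ≤ x₂, and let X, Y ⊆ T be disjoint sets of size at least q. I claim that there is an integer d = d(x) between ηk and k such that at least

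(10)  n·exp( d(g(x) − 2ζ) )

admissible links from X to Y have exactly d literals outside L. I also claim that there are an admissible start in Y and an admissible end in X.

Put h = k − 2 for links, and h = k − 1 for starts and ends. Put θ = ax/2, j = ⌊(h + 1)θ⌋ and d = h − j. Since θ ≤ 1 − 2η, we have d ≥ ηk. Since j is a mode of the binomial distribution,

binom(h, j) θ^j (1 − θ)^d ≥ 1/k.

Moreover j ≤ θk ≤ a|E|/K.

Let R consist of the variables that are not in S, do not occur in E, and have no frozen literal. All clauses counted in (P6) are then admissible. Their expected number is at least

aᵏn · (q/2n)² · binom(h, j) · ((1 − a/K)x/2)^j · ((|R| − k)/n)^d.

Using x/2 = θ/a, we see that this is at least

n · (ξ⁴/4k³) · (1 − a/K)ᵏ · [ a(1 − x − σ − 3Aδ − 1/K)/(1 − θ) ]^d.

For δ, σ and 1/K small, the bracket is at least exp(g(x) − ζ). Since d ≥ ηk, for large K we also have (ξ⁴/4k³)(1 − a/K)ᵏ ≥ 24e^(−ζd). The expectation is therefore at least 24 times (10), and in particular at least 24n. The claim follows from (P6).

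**Growing short paths.** Begin with p fixed vertices of T, regarded as paths without arcs. Put λ = ⌈2/(ηξ)⌉. In each step let X be the set of last vertices of the paths with fewer than λ arcs. Let Y be the set of unused vertices of T. Choose one of the links counted in (10), and extend a path by it. Stop as soon as |E| ≥ x₁n.

The successive fillings x^(0) = 0, x^(1), … do not depend on the choices. Neither does the number t of steps, and t ≤ n/(ηk). At most t/λ ≤ p/2 paths reach λ arcs, so always |X| ≥ q. Also |Y| ≥ ⌊σn⌋ − An/k − p − t ≥ q for large K.

By (10), the number of possible sequences of links is at least

(11)  n^t exp( Σ_{i<t} d(x^(i))(g(x^(i)) − 2ζ) ) ≥ n^t exp( n(Φ(x₁) − 3ζ) ).

The last step compares an integral with a Riemann sum of mesh at most 1/K.

Let E₁ be the value of E at the end of this stage. All links of a sequence lie in F[E₁ ∪ S^±], which has at most An/k ≤ n members. So at most n^t sequences give the same E₁. Hence at least B(a)ⁿe^(−4εn) different clauses E₁ are obtained.

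**Joining the paths.** For each E₁ fix one sequence that produces it. Apply Lemma 2 to its p paths, calling an arc available if it has an admissible link. The claim supplies the hypothesis of the lemma. We obtain a forest with a directed path Q that contains all but 2q of the p paths. In particular Q has at least 2q vertices.

Now choose an admissible start among the first q vertices of Q. Then choose an admissible end among its last q vertices. These choices complete a chain. Let D be the union of its outside parts.

This stage adds at most k(p + 2) ≤ 2ξn literals to E, so the filling stays below x₂ as promised. At most 2q(λ + 1) links of the previous stage lie outside the chain. The symmetric difference of D and E₁ therefore has at most

2ξn + 2q(λ + 1)k ≤ 11ξn/η

elements. So each D arises from at most e^(εn) clauses E₁, and there are at least B(a)ⁿe^(−5εn) different D.

**Criticality.** The chain makes F(S, D) unsatisfiable. Let D′ be a proper subclause of D. By (9), every clause of F[D′ ∪ S^±] is protected or chosen, and at least one clause of the chain is missing. The protected clauses are satisfied by τ. The chosen ones that remain are satisfied by an assignment to T, by (∗). Thus D is critical. ∎

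*Proof of Theorem 1.* The upper bounds have been shown. Given any order, let S consist of its first ⌊σn⌋ variables. By Lemma 1(b) and Proposition 5, the state after these steps has at least B(a)ⁿe^(−5εn) clauses in both kinds of run.

It remains to treat plain runs with a > 3. For a given order, the state of a plain run can only grow when input clauses are added. Apply the case a = 3 to the first ⌈3ᵏn⌉ clauses of F. ∎

The Corollary is the case a = 3 with constant k.

*Proof of Theorem 2.* Let a < 2. Take one of the clauses D constructed above, together with the final values of E and L. Let R now consist of all variables that are not in S and do not occur in E. Then |L| + |R| = n + |S| ≤ Λ, so (P4) provides an assignment to R. Extend it by making all literals of E false, and call the result y. It falsifies D, which is implied by F. Hence y falsifies ∃S F.

Consider a clause of F that is neither protected nor chosen. By (9), either it contains two complements of literals of E, or it has at least δk variables in R and is satisfied on R. In both cases it is satisfied by y, and it stays satisfied when one variable of D is flipped.

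Such a flip also satisfies a clause of the chain. By (∗) and the assignment τ, all remaining clauses can then be satisfied on S. So flipping any single variable of D turns y into a model of ∃S F.

Take any CNF for ∃S F and shrink each of its clauses to a prime implicate. One of these is falsified by y. It is satisfied after each of the flips, so it contains D. Since it is prime and D is an implicate, it equals D. Thus every one of our clauses D appears, which proves (a).

These clauses are also prime implicates of F, which gives the lower bound in (b). Conversely, let D be any prime implicate of F, and let S be the set of variables not occurring in D. Then F(S, D) is unsatisfiable. By Lemma 1(b), a run that eliminates S first produces a subclause of D. This subclause is an implicate, so it is D itself. Lemma 4 now gives the upper bound. ∎

### *Three literals per clause.*

*Proof of Theorem 3(a).* Fix an integer b ≥ 10, and put N = ⌊n/b⌋ and q = ⌊n/b³⌋. If c is large, then w.h.p. the following holds. For any three sets of q literals on pairwise disjoint sets of variables, F has a clause with one literal from each. Indeed, the failure probability is at most 16ⁿ exp(−m(q/2n)³).

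Let S₁ consist of the first N variables of the order, and S₂ of the next N. Let Z be a clause of width N + q without variables in S₁. Let X and Y be sets of q literals, on variables disjoint from each other, from S₁ and from those of Z. I claim that the state after S₁ contains a clause

(12)  ℓ ∨ ℓ′ ∨ Z′  with ℓ ∈ X, ℓ′ ∈ Y, Z′ ⊆ Z and |Z′| ≥ N − 4q.

Apply Lemma 2 to the single vertices of S₁. An arc v → w is available if F contains ¬v ∨ w ∨ z for a literal z ∈ Z that has not been used. At least q literals of Z are always unused, so the lemma applies.

On the resulting path, attach a start v ∨ ℓ ∨ z among the first q vertices and an end ¬w ∨ ℓ′ ∨ z′ among the last q, with z, z′ ∈ Z. The chain has at least N − 4q links, and it contracts to (12).

Now let Γ be any clause of width at least n/2 without variables in S₁ ∪ S₂. Split it into two blocks Z₀ and Z_∞ of size q, blocks Z₁, …, Z_h of size N + q, and a remainder of size less than N + q. Here 2 ≤ h ≤ b. Choose disjoint layers Y₁, …, Y_{h−1} ⊆ S₂ of size 2q.

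Call w ∈ Y_i *reached* if the state after S₁ contains a clause ℓ ∨ w ∨ Z′ with Z′ ⊆ Z_i and |Z′| ≥ N − 4q. For i = 1 we require ℓ ∈ Z₀. For i > 1 we require ℓ = ¬v for a reached v ∈ Y_{i−1}. By (12) and induction, fewer than q vertices of each layer are unreached.

One more application of (12), with Z_h and Z_∞, completes a chain relative to S₂. After S₂ is eliminated, the state therefore contains a subclause of Γ that omits at most 5qb + N + 3q ≤ 2n/b of its literals.

There are at least 3^(n−2N)/2 clauses Γ. A given clause of the state serves at most e^(εn) of them if b is large. Taking b large proves (a). ∎

*Proof of Theorem 3(b).* Put s = (n³/m)^(1/2) and W = ⌈5s√(ln n)⌉. The probability that some clause of width W contains no clause of F is at most (2n)^W exp(−W³/(9s²)) = o(1). As before, a reduced run then holds only clauses of width below W. This gives ln M = O(s ln^(3/2) n).

For the lower bound, let S consist of the first N = ⌊s/10⌋ variables, and put q = ⌊N/10⌋. W.h.p. F[S^±] has at most N/50 clauses. It is a random 3-CNF of this very low density, so w.h.p. it is satisfiable. As before, reserve one variable per clause to satisfy it, and let T be the rest of S.

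Fix a clause Γ that contains a literal of every variable outside S. W.h.p. the following holds for all E ⊆ Γ with |E| ≤ N + 2, with L = E ∪ S^±, and for all sets X, Y ⊆ L of q literals on disjoint variables:

*There is a literal ℓ ∈ Γ ∖ E such that exactly one clause of F consists of ℓ and two literals of L, and this clause meets both X and Y.*

To see this, let the number of clauses be Poisson with mean m. Each possible clause then appears an independent Poisson number of times with mean Θ(s⁻²). For a given ℓ the event has probability bounded below by a positive constant, and the events for different ℓ are independent. So each triple (E, X, Y) fails with probability e^(−Ω(n)). There are e^(O(s ln n)) = e^(o(n)) triples. Conditioning on exactly m clauses costs a factor O(√m).

Apply Lemma 2 to the vertices of T, using only links of this kind and adding their literals ℓ to E. As E grows, no link becomes available that was not available before. Afterwards |E| ≥ q, so we can attach a start and an end in the same way, taking Y ⊆ E.

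At all times F[L] consists of F[S^±] and the chosen clauses. By (∗), the chain gives a critical clause D ⊆ Γ. Its width is at least |T| − 4q ≥ N/2.

By Markov's inequality, w.h.p. at least half of all Γ contain a critical clause of width at least N/2. One such clause lies in at most a fraction 2^(−N/2) of them. Hence M ≥ 2^(N/2−1) by Lemma 1(b). ∎

### *Discussion.*

For large k the transition proposed in [1] has a rigorous counterpart. Below a = 2 the filling x̄ is less than 1 and the number of distinct clauses stays exponentially below 2ⁿ. At a = 2 we have x̄ = 1 and B = 2. Above it a plain run exceeds 2ⁿ by an exponential factor. The base is continuous, but its slope is infinite at the transition, since

(ln B)′ = −(2/a²) ln|a − 2|.

On this scale the transition coincides with the satisfiability threshold. The formulae that are hardest for the reduced procedure lie elsewhere, at a = 3.

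The role of redundancy is also settled in this range. For a given order the reduced state is a subset of the plain state, so removing redundant clauses never increases the count. It does not change the exponent for a ≤ 3. Beyond that point it does, and B(a) falls below 2 again near a = 8.8. For k = 3 and a fixed order, the exponent (3 − κ)/2 of Theorem 3(b) passes smoothly through the predicted border near κ = 2.

The results have limits. They count distinct clauses. The basic recursion of [1] keeps duplicates, so the lower bounds carry over to that way of counting and the upper bounds need not. Theorem 3(a) assumes that a plain run is not stopped at the first empty clause. Theorem 1 does not need this assumption, because σ can be taken arbitrarily small, and by (P3) no empty clause appears in the first γn steps.

The exact exponent for a fixed small k remains open. So does the behaviour of the procedure when sets of clauses are stored in compressed form, for instance as decision diagrams.
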